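# Network Embedding Needs Its Logarithm: The Window–Dimension Tradeoff of NetMF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

NetMF embeds a network by averaging $T$ steps of a random walk, taking an element-wise logarithm, and keeping $d$ singular vectors. The window $T$ is usually explained as a spectral filter, with the logarithm set aside. We ask how much dimension a wider window saves, and which ingredient does the saving. On stochastic block models with $n$ vertices, constant average degree and signal-to-noise ratio $\gamma>1$, we prove that: (1) the dimension needed to retain the communities falls doubly exponentially in the window, with a transition at $\log(n/d)=\gamma^{T/2}$ up to a factor of $T$; (2) in polylogarithmic dimension the window has the sharp threshold $2\log\log n/\log\gamma$; (3) without the logarithm, every growing window fails in every dimension $d=o(n)$. The main tool is a low-rank approximation theorem for arbitrary local matrices on sparse random graphs.

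**Table 1: The limiting fraction of the community vector explained by an embedding of dimension $d=o(n)$.**

| Matrix | Window and dimension | Fraction |
|---|---|---|
| $\log\max(M,1)$ | $\log(n/d)\ll\gamma^{T/2}/T$ and $d\ge(c^T\log n)^{13}$ | at least $1-1/\gamma$ |
| $\log\max(M,1)$ | $\log(n/d)\gg T\gamma^{T/2}$ | $0$ |
| $M$ | any $T\to\infty$ | $0$ |

Here $c$ is the average degree. Section 2.1 gives the precise statements.

## 1 INTRODUCTION

Qiu et al. [1] identified the matrix that DeepWalk [2] implicitly factorizes. For a graph $G$ with adjacency matrix $A$, degree matrix $D$ and transition matrix $P=D^{-1}A$, put

$$S=\sum_{r=1}^TP^rD^{-1},\qquad M=\frac{\mathrm{vol}(G)}{bT}\,S,\qquad L=\log\max(M,1).$$

Here $\mathrm{vol}(G)$ is the sum of the degrees, $b$ is the number of negative samples, and $\log$ and $\max$ act element-wise. Their NetMF method [1, Algorithm 3] returns $U_d\sqrt{\Sigma_d}$ from the rank-$d$ SVD of $L$.

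To explain why a small $d$ can be enough, they analyze $M$. The window applies the polynomial $\frac1T\sum_r\lambda^r$ to the eigenvalues of $P$, so a wider window leaves fewer large eigenvalues. The logarithm is omitted from this analysis, and is described as the main drawback of the method.

This suggests a quantitative question. *How much dimension does one more step of window save, and is the saving due to the filter or to the logarithm?* We answer it for block models of constant average degree, a regime that earlier guarantees for DeepWalk [5, 6, 7] do not reach.

**Contributions** First, we determine the tradeoff. Up to factors of $T$, each step of the window multiplies the affordable value of $\log(n/d)$ by $\sqrt\gamma$, until $d$ is polylogarithmic. This holds throughout the Kesten–Stigum regime $\gamma>1$, for any fixed number of communities, assortative or not.

Second, we show that the saving depends on the logarithm. If it is dropped, the same windows give embeddings that are asymptotically orthogonal to the communities.

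Third, we bound the singular values of $L$ itself, without linearizing the logarithm. The upper bound applies to every matrix whose entries are bounded functions of local neighborhoods.

## 2 THEORETICAL ANALYSIS AND PROOFS

### 2.1 Setting and Main Results

**Block Model** Fix a positive probability vector $\pi$ on a finite set of labels. Fix a symmetric, nonnegative, irreducible matrix $W$ with $\sum_yW_{xy}\pi_y=c$ for every $x$. In the graph $G_n$, the $n$ vertices receive independent labels $z_i\sim\pi$, and each edge $ij$ is then present independently with probability $W_{z_iz_j}/n$.

Let $\theta\ne1$ be an eigenvalue of the reversible transition matrix $Q_{xy}=W_{xy}\pi_y/c$. Let $\phi$ be a corresponding eigenvector with $\sum_x\pi_x\phi(x)^2=1$. It has mean zero under $\pi$. We put

$$\mu=c\theta,\qquad\gamma=c\theta^2,$$

and assume $\gamma>1$, so that $c>1$ and $|\mu|>1$.

NetMF is run on the largest component $G=(V,E)$ of $G_n$, with $b$ fixed. The *community vector* is $\bar s=(\phi(z_i))_{i\le n}$, and $s$ is its restriction to $V$. For a symmetric matrix $X$, let $\sigma_j(X)$ be its $j$-th largest singular value. Let $\Pi$ be the orthogonal projection onto the column space of its embedding $U_d\sqrt{\Sigma_d}$, with ties broken arbitrarily. We measure the embedding by

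$$R_d(X)=\|\Pi s\|^2/\|s\|^2,$$

the fraction of $s$ explained by linear regression on the coordinates.

Constants may depend on $\pi,W,\phi$ and $b$. We write "whp" for "with probability tending to one", and $o_p,O_p$ for bounds in probability. Throughout, $1\le d=o(n)$ and

$$\ell=\log(n/d)\to\infty .$$

**Theorem 2.1.** *Let $2\le T=o(\log n/\log\log n)$.*

*(a) If $\ell=o(\gamma^{T/2}/T)$ and $d\ge(c^T\log n)^{13}$, then $R_d(L)\ge1-1/\gamma-o_p(1)$.*

*(b) If $T\gamma^{T/2}=o(\ell)$, then $R_d(L)=o_p(1)$.*

**Theorem 2.2.** *If $T\to\infty$ at any rate, then $R_d(M)=o_p(1)$.*

**Corollary 2.3.** *Put $T^*=2\log\log(n/d)/\log\gamma$ and fix $\varepsilon>0$. If $2\le T\le(1-\varepsilon)T^*$, then $R_d(L)=o_p(1)$. There is a constant $C_\varepsilon$ such that, if $T=\lceil(1+\varepsilon)T^*\rceil$ and $d\ge(\log n)^{C_\varepsilon}$, then $R_d(L)\ge1-1/\gamma-o_p(1)$.*

**Proof.** We have $\gamma^{T^*/2}=\ell\le\log n$. Hence $T=O(\log\ell)$ and $c^T=(\log n)^{O(1)}$, and Thm. 2.1 applies. □

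**Preliminary on Sparse Random Graphs** Let $B(i,r)$ be the ball of radius $r$ around $i$. Let $\mathcal T$ be a Galton–Watson tree with root $o$, Poisson$(c)$ offspring and survival probability $\zeta>0$. Independently of the shape, the root has a label of law $\pi$, and labels pass from parent to child according to $Q$.

Call the labels of $G_n$ *balanced* if their frequencies are within $n^{-1/3}$ of $\pi$. This holds whp. We use one published theorem and two lemmas of a standard kind.

**Theorem 2.4.** ([15, Sections 3.1–3.3]) *We have $|V|=(\zeta+o_p(1))n$, and whp every other component has $O(\log n)$ vertices. For each $\varepsilon>0$ there is $\delta>0$ such that, whp, deleting any $\delta n$ or fewer edges leaves a component with at least $(\zeta-\varepsilon)n$ vertices.*

**Lemma 2.5.** *There are $C,t>0$ such that, given balanced labels, $\Pr(|B(i,r)|>\kappa c^r)\le Ce^{-t\kappa}$ for all $i$, all $r\le\log n$ and all $\kappa>0$. The same bound holds at the root of $\mathcal T$.*

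**Lemma 2.6.** *Let $r=o(\log n)$. Let $F$ be an isomorphism-invariant function of the labeled rooted ball of radius $r$, possibly depending on $n$, with $|F|=O(|B(o,r)|^2)$. Then*

$$\frac1n\sum_iF(G_n,i)=\mathbb EF(\mathcal T,o)+O_p(n^{-1/10}).$$

**Proof.** See Appendix for both lemmas. □

A vertex has $|B(i,r)|>r$ exactly when its component has more than $r$ vertices. So for $r\to\infty$ with $r=o(\log n)$, Lemma 2.6 and Thm. 2.4 show that

$$\{i:|B(i,r)|>r\}\text{ whp contains }V\text{, and has }o_p(n)\text{ other vertices.}\tag{1}$$

The root label of $\mathcal T$ is independent of the shape, so Lemma 2.6 also gives

$$\|s\|^2=(\zeta+o_p(1))n,\qquad\sum_{i\in V}s_i=o_p(n).\tag{2}$$

### 2.2 The Matrix after the Logarithm

In this subsection $2\le T=o(\log n/\log\log n)$. After division by $\log n$, the matrix $L$ stretches $s$ by about $|\mu|^T$, while its $d$-th singular value is about $\ell c^{T/2}$. These two quantities cross at $\ell=\gamma^{T/2}$. The lemmas below make this precise.

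Define two matrices on any finite graph. Put $\beta=\log T+2(T+1)\log\log n$, which is $o(\log n)$, and

$$K^0_{ij}=\mathbf 1\{\mathrm{dist}(i,j)\le T\},\qquad K^1_{ij}=\begin{cases}\max\{\beta^{-1}\log(S_{ij}/T),\,-1\}&S_{ij}>0,\\0&\text{otherwise.}\end{cases}$$

Rows of $S$ at isolated vertices are taken to be zero. Both matrices are symmetric, have entries in $[-1,1]$, and are block diagonal over components.

**Lemma 2.7.** *Whp, $L$ is the restriction to $V$ of $\Lambda K^0+\beta K^1$, where $\Lambda=\log(\mathrm{vol}(G)/b)=\log n+O(1)$. Moreover, $L_{ij}\ge\Lambda/2$ whenever $\mathrm{dist}(i,j)\le T$.*

**Proof.** Whp $\mathrm{vol}(G)=\Theta(n)$, and by Lemma 2.5 all degrees are at most $\log^2n$. If $\mathrm{dist}(i,j)>T$, then $S_{ij}=0$. Otherwise some walk of length between $1$ and $T$ joins $i$ to $j$, so $(\log n)^{-2(T+1)}\le S_{ij}\le T$. Thus $\log M_{ij}\in[\Lambda-\beta,\Lambda]$, and neither truncation is active. □

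**Action on the Community Vector** Put $m_T=\sum_{r=0}^T\mu^r$. Since $|\mu|>1$, we have $|m_T|=\Theta(|\mu|^T)$.

**Lemma 2.8.** *We have $\|Ls\|=O_p(\Lambda|\mu|^T\sqrt n)$. If $T\to\infty$, then*

$$\langle s,Ls\rangle=(1+o_p(1))\,\Lambda m_Tn,\qquad\|Ls\|^2\le\Big(\frac{\gamma}{\gamma-1}+o_p(1)\Big)\Lambda^2m_T^2n.$$

**Proof.** On $\mathcal T$, put $Y^0=\sum_jK^0_{oj}\phi(z_j)$ and $Y^1=\sum_jK^1_{oj}\phi(z_j)$. The coefficients depend only on the shape. Given the shape, $\phi(z_j)\phi(z_{j'})$ has mean $\theta^{\mathrm{dist}(j,j')}$.

Consider the ordered pairs $(j,j')$ whose last common ancestor has depth $t$, and which lie $a$ and $a'$ levels below it. For Poisson offspring their expected number is exactly $c^{t+a+a'}$. Therefore

$$\mathbb E[\phi(z_o)Y^0]=m_T,\qquad\mathbb E(Y^0)^2=\sum_{t=0}^Tc^tm_{T-t}^2,\qquad\mathbb E(Y^1)^2\le\sum_{t=0}^Tc^t\Big(\sum_{a=0}^{T-t}|\mu|^a\Big)^2.$$

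Since $c/\mu^2=1/\gamma<1$, both second moments are $O(\mu^{2T})$. If $T\to\infty$, dominated convergence gives $\mathbb E(Y^0)^2/m_T^2\to\sum_{t\geq0}\gamma^{-t}=\gamma/(\gamma-1)$.

Lemma 2.6 with radius $T+1$ transfers these three moments to $\langle\bar s,K^0\bar s\rangle/n$, $\|K^0\bar s\|^2/n$ and $\|K^1\bar s\|^2/n$. As $\beta=o(\Lambda)$, the term $\beta K^1\bar s$ is negligible. Restriction to $V$ can only decrease a norm, so both norm bounds follow.

For the inner product we must remove the terms $\bar s_i(K^0\bar s)_i$ with $i\notin V$. Those with $|B(i,T)|\le T$ contribute $O(nT)=o(n|\mu|^T)$. By Eq. 1 there are $o_p(n)$ others. By Cauchy–Schwarz they contribute $o_p(\sqrt n)\|K^0\bar s\|=o_p(n|\mu|^T)$. □

**Spectrum of $L$** The next two lemmas bound the singular values from both sides.

**Lemma 2.9.** *If $T=O(\log\ell)$, then whp $\sigma_d(L)=\Omega(\Lambda c^{T/2}\ell/\log\ell)$.*

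**Proof.** Put $h=\lfloor\ell/(40\log\ell)\rfloor$, $r_1=\lfloor T/2\rfloor$ and $r_2=\lceil3\log_c\log n\rceil$. Call $i$ a *hub* if

$$|B(i,r)|\ge hc^{r-1}/2\ \text{ for }r\in\{r_1,r_2\},\qquad|B(i,2T)|\le e^{\ell/4}.$$

The root of $\mathcal T$ has degree $h$ with probability at least $e^{-c}h^{-h}\ge e^{-c-\ell/40}$. Given this event, generation $r$ has mean size $hc^{r-1}$ and variance $O(hc^{2r})$, and $|B(o,2T)|$ has mean $\ell^{O(1)}$. By the Chebyshev and Markov inequalities, the root is then a hub with probability $1-o(1)$.

So for large $n$ the root is a hub with probability at least $e^{-\ell/20}\ge n^{-1/20}$. By Lemma 2.6, whp $G_n$ has at least $\frac12ne^{-\ell/20}$ hubs. The condition at radius $r_2$ and Thm. 2.4 place all of them in $V$. Greedy selection yields at least $\frac12ne^{-\ell/20-\ell/4}\ge d$ hubs at pairwise distance more than $2T$.

Consider the principal submatrix of $L$ on the balls of radius $r_1$ around these hubs. By Lemma 2.7 it is block diagonal, with one block per ball, and every entry of a block is at least $\Lambda/2$. Each block has an eigenvalue at least $\Lambda hc^{r_1-1}/4$. Cauchy interlacing finishes the proof. □

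**Lemma 2.10.** *If $d\ge(c^T\log n)^{13}$, then whp $\sigma_{d+1}(L)=O(\Lambda c^{T/2}\,T(\ell+T))$.*

**Proof.** The matrices $K^0$ and $K^1$ are $T$-local in the sense of Section 3. By Thm. 3.1, each is whp within $O(c^{T/2}T(\ell+T))$ in operator norm of a matrix of rank at most $d/2$. Restrict to $V$ and apply Lemma 2.7. □

**Proof of Thm. 2.1.** (a) The hypothesis forces $T\to\infty$ and $T(\ell+T)=o(\gamma^{T/2})$. Since $|\mu|^T=c^{T/2}\gamma^{T/2}$, Lemma 2.10 gives

$$\|(I-\Pi)L\|=\sigma_{d+1}(L)=o_p(\Lambda|m_T|).$$

Now $\langle s,Ls\rangle=\langle\Pi s,Ls\rangle+\langle s,(I-\Pi)Ls\rangle$. By Lemma 2.8,

$$\|\Pi s\|\ge\frac{|\langle s,Ls\rangle|-\sigma_{d+1}(L)\|s\|^2}{\|Ls\|}\ge\Big(\sqrt{1-1/\gamma}-o_p(1)\Big)\sqrt n.$$

Eq. 2 and $\zeta\le1$ give the claim.

(b) The hypothesis implies $T=O(\log\ell)$. Write $\ell=\omega T\gamma^{T/2}$, where $\omega\to\infty$. Since $\|Ls\|\ge\sigma_d(L)\|\Pi s\|$, Lemmas 2.8 and 2.9 give

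$$\frac{\|\Pi s\|}{\sqrt n}=O_p\Big(\frac{\gamma^{T/2}\log\ell}{\ell}\Big)=O_p\Big(\frac{T+\log\omega}{\omega T}\Big)=o_p(1).$$

Eq. 2 again gives the claim. □

**Remark 1.** *Is $L$ just a perturbed power of the graph?* Entry by entry, $L/\Lambda$ is close to $K^0$, the adjacency matrix of the powered graph [11]. But an entrywise error of $1/\log n$ can have operator norm of order $c^T/\log n$. At $T=2\log\log n/\log\gamma$, this exceeds the signal $|\mu|^T$ whenever $c\theta^4<1$. To reach all $c\theta^2>1$ we must show that the error is itself nearly of low rank, which is the purpose of Section 3. Dropping $K^1$ from the proofs shows that Thm. 2.1 also holds for the powered graph.

### 2.3 The Matrix before the Logarithm

Write $\mathcal E(x)=\sum_{ij\in E}(x_i-x_j)^2$. We show that very smooth vectors are uninformative, and that the leading singular vectors of $M$ are very smooth.

**Lemma 2.11.** *Let $x\in\mathbb R^V$ be any random vector with $\|x\|^2\le n$ and $\mathcal E(x)=o_p(n)$. Then $\langle x,s\rangle=o_p(n)$.*

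**Proof.** Fix $0<\varepsilon<\zeta/4$. By Thm. 2.4 applied with $\varepsilon/2$, whp every partition of $V$ into two parts of size at least $\varepsilon n$ is crossed by at least $\delta n$ edges.

Let $a$ be a median of $x$. Then $a^2|V|/2\le n$, so $a=O(1)$ whp. Suppose that at least $\varepsilon n$ coordinates exceed $a+\varepsilon$. Each level set $\{x>t\}$ with $a<t<a+\varepsilon$ then has at least $\delta n$ boundary edges. Integrating over $t$,

$$\varepsilon\delta n\le\sum_{ij\in E}|x_i-x_j|\le\sqrt{|E|\,\mathcal E(x)}=o_p(n).$$

This has vanishing probability. The same argument applies below $a-\varepsilon$.

So whp all but $2\varepsilon n$ coordinates are within $\varepsilon$ of $a$. Cauchy–Schwarz on the exceptional coordinates gives $|\langle x-a\mathbf 1,s\rangle|=O(\sqrt\varepsilon\,n)$. Use Eq. 2 and let $\varepsilon\to0$. □

**Proof of Thm. 2.2.** We may replace $M$ by its multiple $S$. Put $\mathcal A=D^{-1/2}AD^{-1/2}$ and $g(\lambda)=\sum_{r=1}^T\lambda^r$, so that $S=D^{-1/2}g(\mathcal A)D^{-1/2}$. On $[-1,1]$ we have $g\ge-1$ and $|(1-\lambda)g(\lambda)|\le2$. Hence

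$$(1-\lambda)g(\lambda)^2\le2|g(\lambda)|\le2g(\lambda)+4.\tag{3}$$

We first show that $\sigma_d(S)\to\infty$ in probability. Fix $k\ge3$, and call a path on $k$ vertices *bare* if all its vertices have degree two. With positive probability $\mathcal T$ is infinite and its root is an end of a bare path. By Lemma 2.6 and Eq. 1, whp $G$ has $\Omega_k(n)$ bare paths. Each meets or is adjacent to $O(k)$ others, so we can choose $d$ that are pairwise disjoint and non-adjacent.

Let $u\neq0$ lie in the span of their indicators. Then $Du=2u$ and $\mathcal E(u)\le u^\top Du/k$. So under the normalized spectral measure of $\mathcal A$ at $D^{1/2}u$, the nonnegative variable $1-\lambda$ has mean at most $1/k$. At least half of the mass has $\lambda\ge1-2/k$, and thus

$$u^\top Su=\tfrac14\langle D^{1/2}u,\,g(\mathcal A)D^{1/2}u\rangle\ge\tfrac12\Big(\tfrac12g(1-2/k)-1\Big)\|u\|^2.$$

As $T\to\infty$, $g(1-2/k)\to k/2-1$. Since $k$ is arbitrary, the Courant–Fischer theorem gives $\sigma_d(S)\to\infty$ in probability.

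Every $x$ in the range of $\Pi$ can be written $x=Sy$ with $\|y\|\le\|x\|/\sigma_d(S)$. With $y'=D^{-1/2}y$, Eq. 3 gives

$$\mathcal E(x)=\langle y',(I-\mathcal A)g(\mathcal A)^2y'\rangle\le2\langle y,x\rangle+4\|y\|^2=o_p(1)\|x\|^2.$$

Apply Lemma 2.11 to $x=\sqrt n\,\Pi s/\|\Pi s\|$, or to $x=0$ if $\Pi s=0$. We get $\|\Pi s\|=o_p(\sqrt n)$, and Eq. 2 concludes the proof. □

## 3 LOCAL MATRICES AS LOW-RANK MATRICES

A *$T$-local rule* $K$ assigns to every finite simple graph a symmetric matrix with entries in $[-1,1]$. We require that it commutes with renaming the vertices, that $K_{ij}=0$ when $\mathrm{dist}(i,j)>T$, and that row $i$ is determined by the edges meeting $B(i,T)$.

**Theorem 3.1.** *Let $1\le T=o(\log n)$, let $Z=c^T\log n$, and suppose $Z^{13}\le d=o(n)$. Let $K$ be a $T$-local rule, which may depend on $n$. Whp there is a matrix $X$ of rank at most $d/2$ with*

$$\|K(G_n)-X\|=O\big(c^{T/2}\,T(\ell+T)\big).$$

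We bound the norm on trees and transfer the bound to $G_n$. The transfer uses the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [14], in the following form.

**Lemma 3.2.** *Let $\nu\ge1/\rho$ be a positive integer. Let $\Psi$ be holomorphic near the disc $|x|\le\rho$ and bounded there by $e^\nu$. If $|\Psi(1/N)|\le1$ for all integers $N\ge10\nu^2$, then for all such $N$,*

$$|\Psi(1/N)-\Psi(0)|\le50\nu^4/N+e^{-\nu}.$$

**Proof.** See Appendix. □

### 3.1 Truncation and the Norm on Trees

Put $\kappa=C_1(\ell+T)$ for a large constant $C_1$. In any graph, call a vertex $v$ *tame* if $|B(v,r)|\le\kappa c^r$ for all $r\le T$. Call $i$ *good* if every vertex of $B(i,T)$ is tame. Let $K^\flat$ be $K$ with the rows and columns of all non-good vertices set to zero. Define

$$\Delta=\kappa c^T=O(Z),\qquad\tau=\kappa\sum_{r=0}^T(r+1)c^{r/2}=O(\kappa Tc^{T/2}).$$

**Lemma 3.3.** *We have $\|K^\flat\|\le\Delta$ on every finite graph and $\|K^\flat\|\le\tau$ on every finite tree. On $G_n$, the rank of $K-K^\flat$ is $o_p(d)$.*

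**Proof.** The first bound follows from the absolute row sums.

For the second, root the tree. Let $U_a(i,v)=1$ if $v$ is tame and is the $a$-th ancestor of $i$, and $U_a(i,v)=0$ otherwise. For $a\le T$, the columns of $U_a$ have disjoint supports of size at most $\kappa c^a$, so $\|U_a\|\le\sqrt{\kappa c^a}$. If $K^\flat_{ij}\ne0$, the last common ancestor of $i$ and $j$ is tame. Hence $|K^\flat|\le\sum_{a+a'\le T}U_aU_{a'}^\top$ entrywise, and the right side has norm at most $\tau$.

For the last claim, condition on balanced labels. By Cauchy–Schwarz and Lemma 2.5, the expected number of non-good vertices is at most

$$\sum_v\mathbb E\big[|B(v,T)|\,\mathbf 1\{v\text{ is not tame}\}\big]=O\big(nc^T\sqrt{T+1}\,e^{-t\kappa/2}\big).$$

For large $C_1$ this is $O(ne^{-2\ell})=o(d)$. □

### 3.2 Counting the Outliers

We now freeze $n$, and with it $T$, $\kappa$ and the rule $K$. We apply this one rule to block models $G_N$ of every size $N$. Put $J=\lceil3Z\rceil$ and choose an integer $q=\Theta(Z^3)$ with $q\ge2J\Delta^2$. Put $w=\max_{x,y}W_{xy}>1$ and $\rho=1/(4wq)$.

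**Lemma 3.4.** *For $1\le m\le2J$ there is a function $\Psi_m$, holomorphic near $|x|\le\rho$ and bounded there by $e^{O(q)}$, such that*

$$\frac1N\,\mathbb E\,\mathrm{tr}\,K^\flat(G_N)^m=\Psi_m(1/N)\qquad\text{for all integers }N\ge1/\rho.$$

**Proof.** Expand the trace over tuples $\mathbf i=(i_1,\dots,i_m)$ with weights $K^\flat_{i_1i_2}\cdots K^\flat_{i_mi_1}$. For a tuple of nonzero weight, let $I=\bigcup_tB(i_t,2T-1)$. Let $H$ be the graph on $\bigcup_tB(i_t,2T)$ formed by the edges meeting $I$. It is connected, because consecutive $i_t$ are within distance $T$. Each $i_t$ is good, so $|B(i_t,2T)|\le\Delta^2$, and $H$ has $v\le q$ vertices. Write its number of edges as $v-1+\chi$, where $\chi\ge0$.

The edges meeting $B(i_t,2T-1)$ determine both row $i_t$ of $K$ and whether $i_t$ is good. So in any graph whose edges meeting $I$ are exactly those of $H$, the tuple has the same $I$, the same $H$ and the same weight.

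The expected trace is therefore a sum over $v\le q$ and over such pairs $(H,\mathbf i)$ on $\{1,\dots,v\}$. Each term is the product of three factors: a weight in $[-1,1]$ that does not depend on $N$, the number $\binom Nv$, and the probability that the edges of $G_N$ meeting $I$ are those of $H$. With $x=1/N$, the last two factors divided by $N$ equal

$$\frac{x^\chi}{v!}\prod_{j<v}(1-jx)\;\mathbb E_z\Bigg[\prod_{uu'\in H}W_{z_uz_{u'}}\prod_{\substack{uu'\notin H\\ \text{meeting }I}}(1-xW_{z_uz_{u'}})\;\psi_z(x)^{1/x-v}\Bigg].\tag{4}$$

Here the pairs $uu'$ lie in $\{1,\dots,v\}$, the expectation is over the labels of these $v$ vertices, and

$$\psi_z(x)=\sum_y\pi_y\prod_{u\in I}(1-xW_{yz_u})$$

is the probability that a given outside vertex has no neighbor in $I$.

For complex $|x|\le\rho$ we have $|\psi_z(x)-1|\le2wq|x|\le1/2$, so $|\log\psi_z(x)|\le4wq|x|$. Thus $(1/x-v)\log\psi_z(x)$ is holomorphic, with a removable singularity at $0$, and has modulus at most $5wq$. The two products in Eq. 4 that involve $x$ each have modulus at most $e^{wq^2\rho}\le e^q$. So Eq. 4 is holomorphic and bounded by $e^{O(q)}(w\rho)^\chi/v!$.

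A connected graph consists of a spanning tree and $\chi$ further edges. By Cayley's formula,

$$\frac1{v!}\sum_H(w\rho)^\chi\le\frac{v^{v-2}}{v!}(1+w\rho)^{v^2}=e^{O(q)}.$$

There are at most $q$ values of $v$ and at most $q^{2J}=e^{O(q)}$ tuples. Summing gives the bound. □

**Proof of Thm. 3.1.** By Lemma 3.3, it suffices to show that $K^\flat(G_n)$ has $o_p(d)$ eigenvalues of modulus above $2\tau$. If $2\tau\ge\Delta$ there are none, so assume $2\tau<\Delta$.

Put $p=\tau^2/\Delta^2$. Then $p\ge c^{-T}$, so $Jp\ge3\log n$. Define

$$f(\lambda)=\sum_{2Jp\le j\le J}\binom Jj\Big(\frac{\lambda^2}{\Delta^2}\Big)^j\Big(1-\frac{\lambda^2}{\Delta^2}\Big)^{J-j}.$$

On $[-\Delta,\Delta]$ this is a binomial tail probability, so $0\le f\le1$. Chernoff's bounds give

$$f(\lambda)\le e^{-Jp/3}\le\frac1n\quad(|\lambda|\le\tau),\qquad f(\lambda)\ge1-e^{-Jp/2}\ge\frac12\quad(2\tau\le|\lambda|\le\Delta).$$

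The polynomial $f$ has degree at most $2J$ and no constant term. The absolute values of its coefficients sum to at most $3^J$. By Lemma 3.4 there is a holomorphic $\Psi$, bounded by $e^{O(q)}$ on $|x|\le\rho$, with

$$\Psi(1/N)=\frac1N\,\mathbb E\,\mathrm{tr}f(K^\flat(G_N))=\mathbb Ef(K^\flat(G_N))_{11}\in[0,1]\qquad(N\geq1/\rho).$$

The entry $f(K^\flat)_{11}$ is unchanged if the graph is replaced by the ball of radius $(2J+2)T$ around vertex $1$. As $N\to\infty$ with $n$ frozen, this ball is a tree with probability tending to one. On a tree the entry is at most $1/n$, by Lemma 3.3. Hence $\Psi(0)\le1/n$.

Apply Lemma 3.2 with an integer $\nu=O(q)$ that is large enough for its hypotheses and is at least $\log n$. Since $Z=n^{o(1)}$, we may take $N=n$. The expected number of eigenvalues of modulus above $2\tau$ is then at most

$$2n\Psi(1/n)\le2(2+50\nu^4)=O(Z^{12})=o(d).$$

Markov's inequality completes the proof. □

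## 4 VERTEX CLASSIFICATION

Embeddings are evaluated in [1] by training a linear classifier on some of the labels. Few labels are needed to extract the signal found in Thm. 2.1.

**Corollary 4.1.** *Assume the hypotheses of Thm. 2.1(a). Reveal the labels of $m$ independent uniform vertices $i_1,\dots,i_m$ of $V$, where $m/d\to\infty$. Then*

$$\hat s=\frac{|V|}{m}\sum_{t=1}^ms_{i_t}\,\Pi e_{i_t}$$

*is a linear combination of the embedding's coordinates, and its squared cosine with $s$ is at least $1-1/\gamma-o_p(1)$. Here $e_i$ is the $i$-th standard basis vector.*

**Proof.** Given the graph and its labels, $\hat s$ has mean $\Pi s$. Since $\sum_i\|\Pi e_i\|^2\le d$,

$$\mathbb E\|\hat s-\Pi s\|^2\le\|\phi\|_\infty^2\,|V|\,d/m=o(n).$$

Whp $\|\Pi s\|^2=\Omega(n)$, and the squared cosine of $\Pi s$ with $s$ is $R_d(L)$. □

With Corollary 2.3, a window of order $\log\log n$ and polylogarithmically many coordinates and labels suffice for every $\gamma>1$. The constant $1$ cannot be lowered in general. For two symmetric assortative communities with $\gamma<1$, no method beats chance from a vanishing fraction of the labels [13].

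**Illustrative Example: Two Communities** Take two equal communities, with edge probability $16/n$ inside and $4/n$ across. Then $c=10$, $\theta=0.6$ and $\gamma=3.6$. The critical value of $\log(n/d)$ grows roughly like $1.9^T$. In the regime of Thm. 2.1(a), NetMF asymptotically explains at least 72% of the community vector. The same window and dimension without the logarithm explain a vanishing fraction.

## 5 RELATED WORK

Levy and Goldberg [3] related skip-gram to a matrix of logarithms, and Qiu et al. [1] computed this matrix for networks. Chanpuriya and Musco [4] studied the infinite-window limit. They argued from experiments that the nonlinearity is the core mechanism and that binarization can replace it, and they asked why the logarithm is a good choice. Thms. 2.1 and 2.2 give a proved separation in support of that view.

The closest guarantees for DeepWalk on block models are those of Zhang and Tang [5] and of Barot, Bhamidi and Dhara [6] for the factorization, and of Davison, Morgan and Ward [7] for the skip-gram objective. They obtain exact or almost exact recovery in constant dimension, with an average degree that grows with $n$. Kojaku et al. [8] argue that such embeddings reach the detectability limit, by linearizing the logarithm and comparing with the normalized Laplacian. Our results show that at constant degree the matrices before and after the logarithm behave in opposite ways.

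It is well known that high-degree vertices and thin parts of a sparse graph disrupt spectral methods [9, 11]. Lemma 2.9 and Thm. 2.2 quantify these two effects. Massoulié [10] and Bordenave, Lelarge and Massoulié [12] reached the Kesten–Stigum threshold with self-avoiding and non-backtracking walks. Lemmas 2.5 and 2.6 follow their local analysis, and the tree calculation in Lemma 2.8 is the classical Kesten–Stigum second moment.

Abbe, Boix, Ralli and Sandon [11] reached the threshold, without labels, using the second eigenvector of the powered graph at radius $\varepsilon\log n$. They remark that radius $\omega(\log\log n)$ can also be used. We use more coordinates, but we find the sharp radius as a function of the dimension and allow the nonlinear weights of NetMF.

The idea of interpolating in $1/N$ and applying the Markov brothers' inequality is due to [14]. What we add is the analytic continuation in Lemma 3.4, which makes it available for arbitrary local rules of growing radius on graphs with unbounded degrees.

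## 6 CONCLUSION

On sparse block models, the dimension that NetMF needs falls doubly exponentially with its window. The filtered matrix alone has no such tradeoff: with a growing window it needs linearly many dimensions.

The results are asymptotic and concern linear regression on the embedding. The polylogarithmic floor on $d$ has a large exponent, which we have not optimized, and we do not know whether constant dimension suffices for every $\gamma>1$. We also leave open the corresponding tradeoffs for skip-gram training and for Algorithm 4 of [1], which truncates the spectrum before taking the logarithm.

## APPENDIX

**Proof of Lemma 2.5.** With balanced labels, every expected degree is at most some $c_n\ge c$ with $c_n=c+O(n^{-1/3})$. Let $N_j$ be the number of vertices at distance $j$ from $i$. Given the exploration up to distance $j$, the variable $N_{j+1}$ is a sum of independent indicators with total mean at most $c_nN_j$. So for $u\ge0$, the conditional mean of $e^{uN_{j+1}}$ is at most $\exp(c_nN_j(e^u-1))$. This also holds on $\mathcal T$.

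Put $t_0=(c-1)(\log2)/2$ and $u_r=t_0c_n^{-r}$. Define $u_{j-1}=c_n(e^{u_j}-1)$, which is at most $c_nu_je^{u_j}$. Downward induction gives

$$u_j\le t_0c_n^{-j}\exp\Big(\sum_{j<k\le r}u_k\Big)\le2t_0c_n^{-j}.$$

Hence $\mathbb E\exp(t_0N_r/c_n^r)\le e^{u_0}\le e^{2t_0}$ for every $r$.

The ratio $|B(i,r)|/\sum_{j\le r}c_n^j$ is a convex combination of the variables $N_j/c_n^j$. By Jensen's inequality it obeys the same exponential moment bound. For $r\le\log n$ the denominator is $O(c^r)$, and Markov's inequality gives the claim. □

**Proof of Lemma 2.6.** Condition on balanced labels and put $u=c^r\log^2n=n^{o(1)}$. Replace $F$ by zero on balls with more than $u$ vertices. By Lemma 2.5, whp this changes no term of the sum, and it changes $\mathbb EF(\mathcal T,o)$ by $o(1/n)$. Now $|F|=O(u^2)$.

Choose independent uniform vertices $i$ and $j$, and explore their balls breadth first. By Lemma 2.5, either ball exceeds $u$ vertices with probability $o(1/n)$. Until that happens, the exploration differs from that of two independent copies of $\mathcal T$ in three ways.

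- The law of each root label is within $O(n^{-1/3})$ of $\pi$.
- A vertex with label $x$ has independent binomial numbers of new neighbors with each label $y$, with $n\pi_y+O(n^{2/3})$ trials and success probability $W_{xy}/n$. Each is within $O(n^{-1/3})$ of Poisson$(W_{xy}\pi_y)$ in total variation.
- The explorations may meet, or an extra edge may join two discovered vertices. This has probability $O(u^2/n)$.

So the two balls can be coupled with independent tree balls, with failure probability $n^{-1/3+o(1)}$. Writing $\bar F=\mathbb EF(\mathcal T,o)$,

$$\mathbb E\Big(\frac1n\sum_kF(G_n,k)-\bar F\Big)^2=\mathbb E\big[(F(G_n,i)-\bar F)(F(G_n,j)-\bar F)\big]\le n^{-1/3+o(1)}.$$

Chebyshev's inequality gives the claim. □

**Proof of Lemma 3.2.** Let $N_0=10\nu^2$, and let $\Phi$ be the Taylor polynomial of $\Psi$ at $0$ of degree $\nu$. Since $1/N_0\le\rho/10$, Cauchy's estimates give

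$$|\Psi-\Phi|\le e^\nu\sum_{j>\nu}10^{-j}\le e^{-\nu}\qquad\text{on }[0,1/N_0].$$

Thus $|\Phi(1/N)|\le2$ for all integers $N\ge N_0$.

Let $\|\cdot\|$ be the supremum norm on $[0,1/N_0]$. The Markov brothers' inequality states that $\|\Phi'\|\le2\nu^2N_0\|\Phi\|$. Every point of the interval is within $N_0^{-2}$ of some $1/N$ with $N\ge N_0$. Therefore

$$\|\Phi\|\le2+\|\Phi'\|/N_0^2\le2+\|\Phi\|/5.$$

So $\|\Phi\|\le5/2$ and $\|\Phi'\|\le50\nu^4$. Since $\Phi(0)=\Psi(0)$, the claim follows. □
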